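# Deterministic File Allocation Within a Constant Factor of Online Steiner Trees on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the file allocation problem on undirected edge-weighted graphs, in the standard centralized model with unlimited storage. Bartal, Fiat, and Rabani converted any $c$-competitive online Steiner tree algorithm into a randomized $O(c)$-competitive file allocation algorithm. The known deterministic bounds for an arbitrary $n$-vertex graph are $O(c^2)$ and $O(\log n)$. We give a deterministic $O(c)$-competitive algorithm for every graph and every file size. The Steiner tree algorithm may be randomized, and need only be competitive against oblivious adversaries. This determines the deterministic competitive ratio of file allocation on each individual graph up to an absolute constant factor. The same method shows that, starting from a single copy, any randomized file allocation algorithm can be replaced by a deterministic one that pays at most a constant times its expected cost on every request sequence.

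## 1 Introduction

The subject of this paper is the *file allocation problem*. Copies of a file of size $D\ge 1$ are kept at vertices of an undirected graph $G=(V_G,E_G)$ with edge-weights $w$, and read and write requests arrive at vertices one at a time. A read costs the distance to the nearest copy. A write costs the weight of a minimum Steiner tree joining the writer to all the copies. After each request, an algorithm may replicate the file at a cost of $D$ per unit distance. It may also delete copies for free, provided that one remains. The goal is to minimize the total cost without knowing future requests.

Bartal, Fiat, and Rabani [3] related this problem to the online Steiner tree problem of Imase and Waxman [9]. They showed that the competitive ratio of online Steiner trees on a graph is a lower bound for file allocation on that graph. Conversely, from a $c$-competitive Steiner tree algorithm they obtained a randomized $(2+\sqrt3)c$-competitive file allocation algorithm, both ratios being against adaptive online adversaries. The theorem of Ben-David et al. [4] makes this algorithm deterministic, but squares its ratio.

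Awerbuch, Bartal, and Fiat [2] gave a deterministic $O(\log n)$-competitive algorithm, which is optimal on the worst $n$-vertex graphs. Many graphs admit better ratios. Lund et al. [11] obtained the deterministic ratio 3 on trees. Matsubayashi [12] designed a non-greedy 5.828-competitive Steiner tree algorithm on outerplanar graphs, and derived from it a randomized 21.752-competitive file allocation algorithm. To our knowledge, it has remained open whether deterministic file allocation can match the Steiner tree ratio, up to a constant factor, on every graph. Deterministic methods for related network design problems, such as those of Umboh [14] and of Haeupler, Hershkowitz, and Zuzic [8], give logarithmic or polylogarithmic guarantees and do not answer this question.

We answer it affirmatively. Let $c(G)$ be the best competitive ratio of a randomized online Steiner tree algorithm on $G$ against oblivious adversaries. We take $D$ to be an integer and start from a single copy. Our algorithm, called Shadow, yields two results (Sect. 4).

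- On every graph $G$ and for every $D$, there is a deterministic $(2880\,c(G)+12)$-competitive file allocation algorithm.
- For every randomized file allocation algorithm, there is a deterministic one that pays at most 1932 times its expected cost on each request sequence.

The first result is optimal up to a constant factor on every graph, even among randomized algorithms (Sect. 5). The second has no analogue for metrical task systems in general. Table 1 compares our bounds with earlier ones.

**Table 1.** Competitive ratios of file allocation. Here $c'\ge c(G)$ is the Steiner tree ratio against adaptive online adversaries.

| Graphs | Competitive ratio | Adversary type | |
|---|---|---|---|
| Any graph | $(2+\sqrt3)c'$ | Adaptive online | [3] |
| Any graph | $O(c'^2)$ | Deterministic | [3,4] |
| Any graph | $O(\log n)$ | Deterministic | [2] |
| Any graph | $O(c(G))$ | Deterministic | Theorem 2 |
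| Any graph | $\ge c(G)$ | Oblivious | [3], Theorem 3 |
| Trees | 3 | Deterministic | [11] |
| Outerplanar graphs | 21.752 | Adaptive online | [12] |
| $k$-outerplanar graphs | $k^{O(1)}$ | Deterministic | Corollary 1, using [6] |

Since $c(G)$ refers to oblivious adversaries, probabilistic tree embeddings now give deterministic file allocation algorithms. The embeddings of Chang et al. [6] and of Lee and Sidiropoulos [10] yield ratios independent of $n$ on $k$-outerplanar graphs and on graphs of bounded pathwidth. As another application, any finite number of file allocation algorithms can be combined deterministically, losing only an absolute constant factor and an additive term.

Our constants are large. In particular, on outerplanar graphs, squaring 21.752 gives a smaller number than our bound does. The reduction takes time polynomial in $n$ and $D$ per request when the Steiner tree algorithm is deterministic and efficient. We make no claim of efficiency for arbitrary randomized algorithms.

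## 2 Preliminaries

The graph $G$ is connected and has $n\ge2$ vertices. Its weights are positive, since edges of weight 0 can be contracted. We write $d(u,v)$ for the distance in $G$, and $d(v,H)$ for the distance from $v$ to the nearest vertex of a subgraph or vertex set $H$. The total weight of a subgraph or edge set $H$ is $w(H)$. For $R\subseteq V_G$, let $\mathrm{st}(R)$ be the weight of a minimum Steiner tree for $R$. Let $\mathrm{mst}(R)$ be the weight of a minimum spanning tree of $R$ in the metric $d$.

An *allocation* is a nonempty set $A\subseteq V_G$. In allocation $A$, a read at $v$ costs $d(v,A)$, and a write at $v$ costs $\mathrm{st}(A\cup\{v\})\ge d(v,A)$. A *reallocation* from $A$ to $A'$ costs $D\,w(F)$, where $F$ is a lightest edge set that joins every vertex of $A'$ to some vertex of $A$. We fix one such $F$ for each pair and call its members the *edges of the reallocation*. Adding these edges to a connected subgraph containing $A$ gives a connected subgraph containing $A'$. Reallocation costs satisfy the triangle inequality, so we may perform several reallocations in a row.

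We assume that $D$ is an integer. Rounding $D$ up changes every cost by a factor of at most 2, so our upper bounds hold for real $D\ge1$ with doubled constants. All algorithms start from the same allocation $\{o_1\}$.

A randomized algorithm is a distribution over deterministic online algorithms. An algorithm ALG is *$\rho$-competitive* against oblivious adversaries if there is a constant $\beta$ such that
$$\mathbb E\,\mathrm{ALG}(\sigma)\le\rho\,\mathrm{OPT}(\sigma)+\beta$$
for every fixed sequence $\sigma$, where OPT is the offline optimum. It is *strictly* $\rho$-competitive if $\beta=0$.

An online Steiner tree algorithm receives vertices one at a time and maintains a growing tree that contains them. Its ratio is always meant strictly: it is $c$-competitive if the expected weight of its tree is at most $c\cdot\mathrm{st}(R)$, where $R$ is the set of requested vertices. The least such $c$ is $c(G)$. This minimum is attained, because the underlying game is finite (see Sect. 5).

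## 3 Lower Bounds for Natural Rules

Two simple ways of imitating a randomized algorithm fail, and the reasons suggest the design of Shadow. The first is always to use an allocation that the randomized algorithm might use.

**Proposition 1.** *For every $k\ge2$, there is a randomized algorithm on a star with $k$ leaves with the following property. Any deterministic algorithm that always stays in the support of its allocation pays at least $k-o(1)$ times its expected cost on suitable long sequences.*

*Proof.* Give the edges weight 1, and start with a copy and a read at the center. The randomized algorithm then replicates to all leaves but one, chosen uniformly, and never moves again. Now issue $L$ reads, each at the leaf that the deterministic algorithm currently misses. The deterministic algorithm pays at least $L$, while the expected cost of the randomized one is $(k-1)D+L/k$. □

The second way is to replicate along a shortest path to any vertex that the randomized algorithm serves much more cheaply than we do. This already fails when the algorithm to be imitated holds a fixed tree. The outerplanar graph $G_k$ of [12, Theorem 1] has a spanning path of weight about 1, but connecting its vertices greedily, level by level, costs about $1+k/2$. Thus we must also build in places where nothing is needed yet, as the detours of [12] do.

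## 4 Algorithm Shadow and Its Competitiveness

### 4.1 Overview

Following [2], we divide the requests into phases of $D$ writes, and begin each phase at a median of the previous writers. Within a phase, Shadow keeps copies on a growing connected subgraph $S$. It follows a *guide*, which is a random growing subgraph $T$. Shadow never samples $T$ and uses only its distribution. It maintains
$$d(v,S)\le240\,\mathbb E\,d(v,T)\quad\text{for all }v\in V_G,\qquad w(S)\le240\,\mathbb E\,w(T).$$

When the first condition fails at $v$, Shadow connects $v$. It also brings $S$ close to every small ball near $v$ that $T$ meets with probability at least $1/12$. These additional connections play the role of detours. We select them by the filtering rule familiar from facility location [13], and bound their weight by moats as in [1].

The difficulty is that one part of $T$ might be charged at many scales. We record the charges as a measure on the edges, and keep this measure small on every ball that is far from $S$ relative to its radius. Before making a new charge near $v$, we withdraw all the old charges there. The amount withdrawn is small, so we still gain. The additional connections ensure that the new charge is again small on the balls that are far from $S$.

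Finally, we construct two guides. One records where a given file allocation algorithm has placed its copies. The other distributes the reads among $D$ runs of a Steiner tree algorithm, which replaces the sampling of reads in [3].

### 4.2 Definition

A *phase* ends with its $D$th write. The last phase is incomplete and may be empty. The *root* of phase 1 is $o_1$. The root $o_{i+1}$ of phase $i+1$ is a vertex minimizing the sum of the distances to the $D$ writes of phase $i$. Phases and roots depend only on the requests. Throughout, ties are broken by a fixed rule.

For a phase $i$ with requests at $v_1,\dots,v_q$, a *guide* specifies random connected subgraphs
$$T_0\subseteq T_1\subseteq\dots\subseteq T_q$$
that contain $o_i$. The distribution of $T_t$ must be determined by the requests seen up to the $t$th request of the phase. Shadow processes phase $i$ as follows.

**Shadow**

1. Let $S$ consist only of $o_i$. Call Cover($T_0$) and reallocate to $V_S$.
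2. Serve the $t$th request. Unless it is the $D$th write, call Cover($T_t$) and reallocate to $V_S$.
3. After the $D$th write, reallocate to $\{o_{i+1}\}$ and begin phase $i+1$.

Given a random subgraph $T$, we define the *radius* of a vertex $y$ as
$$r(y):=\min\{s\ge0\mid \Pr[d(y,T)\le s]\ge1/12\}.$$

**Cover($T$)**

While some vertex $v$ satisfies $d(v,S)>240\,\mathbb E\,d(v,T)$, perform the following *extension* at $v$.

1. Let $\delta:=d(v,S)$, $b:=\delta/200$, and $Y:=\{v\}$.
2. Scan the vertices $y$ with $d(v,y)\le10b$ in nondecreasing order of $r(y)$. Add $y$ to $Y$ if $d(y,Y)>10\,r(y)$.
3. Add to $S$ a shortest path from $v$ to $S$. Then add a shortest path for each edge of a minimum spanning tree of $Y$ in the metric $d$.

### 4.3 Correctness

Shadow is deterministic and online, because it uses only distributions determined by past requests. An extension keeps $S$ connected and increases $w(S)$ by at most $\delta+\mathrm{mst}(Y)$.

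**Lemma 1.** *Cover($T$) stops after at most $n$ extensions. It then holds that $d(v,S)\le240\,\mathbb E\,d(v,T)$ for every vertex $v$.*

*Proof.* An extension at $v$ requires $v\notin V_S$ and puts $v$ into $S$. The inequality is the stopping condition. □

**Lemma 2.** *The set $Y$ constructed by an extension satisfies the following.*

(a) *$d(x,Y)\le10\,r(x)$ for every vertex $x$ with $d(v,x)\le10b$.*

(b) *$d(y,Y\setminus\{y\})>10\,r(y)$ for every $y\in Y\setminus\{v\}$.*

*Proof.* Statement (a) holds as soon as $x$ has been scanned. For (b), the vertices added before $y$ are farther than $10\,r(y)$ from $y$ by Step 2. A vertex $y'$ added after $y$ satisfies $d(y',y)>10\,r(y')\ge10\,r(y)$. □

### 4.4 Competitiveness

We first bound $w(S)$ by the expected weight of the guide. We then bound the cost of a phase and construct the two guides.

**Sparse Measures.** For the analysis only, we regard each edge $e$ as a segment of length $w(e)$, and extend $d$ to the points of these segments. For a vertex $x$ and $s\ge0$, the *ball* $B(x,s)$ is the set of points at distance at most $s$ from $x$. A subgraph $T$ meets $B(x,s)$ if and only if $d(x,T)\le s$, since a path from $x$ enters any edge at one of its ends.

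The ball $B(x,s)$ is *remote from $S$* if $10s<d(x,S)$. A measure $\mu$ on the points is *$S$-sparse* if
$$\mu(B(x,s))\le s/6\qquad\text{for every ball }B(x,s)\text{ remote from }S.$$
We write $\|\mu\|$ for the total mass of $\mu$. The current random subgraph $T$ defines the measure
$$\nu(Z):=\mathbb E[\text{length of }Z\cap T],\qquad\text{so that}\quad\|\nu\|=\mathbb E\,w(T).$$

Our charges are built from the following measures. Let $A$ be a vertex set, let $g:=d(\cdot,A)$, and let $I=(p,p']$ be an interval. Let $P$ be a simple path that starts where $g\le p$ and ends where $g\ge p'$. Map each $\ell\in I$ to the first point of $P$ at which $g=\ell$. The *crossing measure* $\pi$ of $(P,A,I)$ is the image of Lebesgue measure on $I$ under this map. It has mass $|I|$ and is concentrated on $g^{-1}(I)$. Since $g$ is 1-Lipschitz, every Borel set $Z$ satisfies
$$\pi(Z)\le|I\cap g(Z\cap P)|\le\text{length of }Z\cap P.\tag{1}$$
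The first inequality also shows that $\pi(B(x,s))\le2s$.

**Charging an Extension.** Fix an extension, with $v,\delta,b,Y$ as in Cover. Let $S$ and $S'$ be the subgraphs before and after it, and let $o$ be the root of the phase. We have
$$d(v,o)\ge\delta=200b,\qquad\mathbb E\,d(v,T)<b,\qquad v\in Y\subseteq V_{S'}.$$
The next two lemmas provide the charges for $\delta$ and for $\mathrm{mst}(Y)$, respectively.

**Lemma 3.** *There is an $S'$-sparse measure $\mu_1\le\nu$, concentrated on $B(v,9b)$, with $\|\mu_1\|\ge8b$.*

*Proof.* For an outcome $T$ with $d(v,T)<9b$, take a simple path $P$ in $T$ from a vertex nearest to $v$ to the root $o$. Form the crossing measure of $(P,\{v\},(d(v,T),9b])$. For any other outcome, take the zero measure. Let $\mu_1$ be the expectation of this random measure. It is concentrated on $B(v,9b)$, it is at most $\nu$ by (1), and
$$\|\mu_1\|\ge9b-\mathbb E\,d(v,T)\ge8b.$$

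Let $B(x,s)$ be a ball that is remote from $S'$ and meets $B(v,9b)$. Then $10s<d(x,v)\le9b+s$, so $s<b$ and $d(x,v)<10b$. Lemma 2(a) gives $10s<d(x,Y)\le10\,r(x)$, and hence $s<r(x)$. Therefore $T$ meets $B(x,s)$ with probability less than $1/12$. Each such outcome puts mass at most $2s$ on the ball, and the others put none. Thus $\mu_1(B(x,s))\le s/6$. □

**Lemma 4.** *There is an $S'$-sparse measure $\mu_2\le\nu$, concentrated on $B(v,14b)$, with $\|\mu_2\|\ge\mathrm{mst}(Y)/120$.*

*Proof.* For $\tau>0$, join two vertices of $Y$ if their distance is at most $\tau$, and call the resulting components *$\tau$-clusters*. The *leader* of a cluster is the vertex in it that entered $Y$ first. In particular, $v$ is always a leader.

For $y\in Y\setminus\{v\}$, let $m_y$ be the largest number of the form $2^j$, $j\in\mathbb Z$, such that $y$ leads its $m_y$-cluster. Let $A_y$ be this cluster. The number $m_y$ exists, and $m_y<d(y,v)\le10b$. The $2m_y$-cluster of $y$ contains another vertex, so Lemma 2(b) gives
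$$r(y)<m_y/5.\tag{2}$$
Moreover, $y$ leads no $\tau$-cluster with $\tau\ge2m_y$. By Kruskal's algorithm,
$$\mathrm{mst}(Y)=\int_0^\infty(\text{number of $\tau$-clusters}-1)\,d\tau\le\sum_{y\ne v}2m_y.\tag{3}$$

Let $I_y:=(m_y/5,\,2m_y/5]$, and define the *moat* $Z_y:=\{z\mid d(z,A_y)\in I_y\}$. It lies in $B(v,14b)$. The distance from $A_y$ to the rest of $Y$ exceeds $m_y$, so
$$d(z,Y)=d(z,A_y)\in I_y\qquad\text{for }z\in Z_y.\tag{4}$$
Consider $y\ne y'$. If $m_y\ne m_{y'}$, then $I_y$ and $I_{y'}$ are disjoint, and so are $Z_y$ and $Z_{y'}$ by (4). If $m_y=m_{y'}$, then $A_y$ and $A_{y'}$ are different $m_y$-clusters, so the two moats are more than $m_y/5$ apart. Hence all the moats are disjoint.

The event $d(y,T)\le r(y)$ has probability at least $1/12$. On this event, take a simple path $P$ in $T$ from a vertex nearest to $y$ to the root $o$. The crossing measure of $(P,A_y,I_y)$ is defined, by (2) and because $d(o,A_y)\ge190b>2m_y/5$. Let $\pi_y$ be $1/12$ times its conditional expectation given the event. Then $\pi_y$ is concentrated on $Z_y$, has mass $m_y/60$, and is at most $\nu$ by (1).

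Put $\mu_2:=\sum_{y\ne v}\pi_y$. Since the moats are disjoint, $\mu_2\le\nu$. By (3), $\|\mu_2\|\ge\mathrm{mst}(Y)/120$.

It remains to prove sparseness. Let $B=B(x,s)$ be remote from $S'$. If $B$ meets $Z_y$, then $10s<d(x,Y)\le2m_y/5+s$, so $2s<m_y/5$. Consequently $B$ meets no other moat $Z_{y'}$ with $m_{y'}=m_y$. The intervals $I_y$ of the moats met by $B$ are therefore disjoint. On $B$, the function $d(\cdot,Y)$ takes its values in an interval $J$ of length $2s$. By (1) and (4),
$$\mu_2(B)\le\frac1{12}\sum_{y:\,Z_y\cap B\ne\emptyset}|I_y\cap J|\le\frac{2s}{12}=\frac s6.\qquad\square$$

**Lemma 5.** *After the call Cover($T_t$), it holds that $w(S)\le240\,\mathbb E\,w(T_t)$.*

*Proof.* We show that, throughout the phase, there is an $S$-sparse measure $\mu\le\nu$ with $w(S)\le240\|\mu\|$. Initially we take $\mu=0$. When the guide advances, $\nu$ does not decrease, so $\mu$ remains valid. At an extension, we replace $\mu$ by
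$$\mu':=\bigl(\mu\text{ restricted to the complement of }B(v,18b)\bigr)+\tfrac12(\mu_1+\mu_2).$$
The two terms are concentrated on disjoint sets, and each is at most $\nu$. Hence $\mu'\le\nu$.

To see that $\mu'$ is $S'$-sparse, let $B=B(x,s)$ be remote from $S'$. Then $B$ is also remote from $S$. There are two cases.

- If $B$ misses $B(v,14b)$, then $\mu'(B)\le\mu(B)\le s/6$.
- If $B$ meets $B(v,14b)$, then $10s<d(x,v)\le14b+s$, so $s<14b/9$. Every point of $B$ is within distance $14b+2s<18b$ of $v$. Therefore $\mu'(B)=\frac12(\mu_1(B)+\mu_2(B))\le s/6$.

Finally, $B(v,18b)$ is remote from $S$, because $180b<\delta$. The mass withdrawn from $\mu$ is thus at most $3b$. By Lemmas 3 and 4,
$$\|\mu'\|-\|\mu\|\ge-3b+4b+\frac{\mathrm{mst}(Y)}{240}\ge\frac{\delta+\mathrm{mst}(Y)}{240}\ge\frac{w(S')-w(S)}{240}.\qquad\square$$

**Cost of a Phase.** Let $W_i$ be the sum of the distances from $o_i$ to the writes of phase $i$.

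**Lemma 6.** *If phase $i$ has requests at $v_1,\dots,v_q$, then the cost of Shadow in this phase is at most*
$$240\,\mathbb E\Bigl[2D\,w(T_q)+\sum_{t:\ \text{read}}d(v_t,T_{t-1})\Bigr]+3W_i.$$

*Proof.* By Lemma 1, a read at $v_t$ costs at most $240\,\mathbb E\,d(v_t,T_{t-1})$. Let $S$ be the final subgraph of the phase. The reallocations in Steps 1 and 2 cost at most $D\,w(S)$ in total. A write at $u$ costs at most $w(S)+d(u,o_i)$, so the writes cost at most $D\,w(S)+W_i$.

If Step 3 is performed, then the phase has exactly $D$ writes. Summing over their locations $u$, the cost of this step is at most
$$D\,d(o_i,o_{i+1})\le\sum_u\bigl(d(o_i,u)+d(u,o_{i+1})\bigr)\le2W_i,$$
by the choice of $o_{i+1}$. Lemma 5 gives $w(S)\le240\,\mathbb E\,w(T_q)$, which completes the proof. □

**Comparison to Another Algorithm.** Fix a run of any file allocation algorithm, online or offline. Let $C_i$ be its cost for the requests of phase $i$, including the reallocation after each of them. Put $C_0:=0$ and $X_i:=3C_{i-1}+C_i$. Then
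$$\sum_iX_i\le4\sum_iC_i.\tag{5}$$

Let $A$ be the allocation of this run at the beginning of phase $i$. Its *trace* in the phase is the following sequence $H_0\subseteq\dots\subseteq H_q$. The subgraph $H_0$ is a minimum Steiner tree for $A\cup\{o_i\}$. We obtain $H_t$ from $H_{t-1}$ by adding the edges of the reallocation after the $t$th request. Each $H_t$ is connected, and contains $o_i$ and the current allocation.

**Lemma 7.** *It holds that $D\,w(H_q)+\sum_{t=1}^qd(v_t,H_{t-1})\le X_i$ and $W_i\le X_i$.*

*Proof.* We first prove that $D\,w(H_0)\le3C_{i-1}$. For $i=1$, both sides are 0.

For $i\ge2$, let $u_1,\dots,u_D$ be the locations of the writes of phase $i-1$. Let $M$ be the reallocation cost of the run in that phase. Take the Steiner tree that served the $j$th write, and add the edges of all later reallocations of phase $i-1$. The added edges weigh at most $M/D$, and the resulting connected subgraph contains $A\cup\{u_j\}$. Hence the numbers $a_j:=\mathrm{st}(A\cup\{u_j\})$ satisfy
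$$\sum_{j=1}^Da_j\le C_{i-1}.$$
Let $a_h$ be the smallest of them. Since $A$ is nonempty, $d(u_j,u_h)\le a_j+a_h$. The choice of $o_i$ now gives
$$\sum_jd(u_j,o_i)\le\sum_jd(u_j,u_h)\le2C_{i-1}.$$
Summing $w(H_0)\le a_j+d(u_j,o_i)$ over $j$, we obtain $D\,w(H_0)\le3C_{i-1}$.

In phase $i$, the run pays at least $D(w(H_q)-w(H_0))$ for reallocations, and at least $d(v_t,H_{t-1})$ for the $t$th request. This proves the first inequality. The second follows from the first, because $d(v_t,o_i)\le d(v_t,H_{t-1})+w(H_q)$ and the phase has at most $D$ writes. □

**Theorem 1.** *For every graph $G$, integer $D\ge1$, and randomized online file allocation algorithm RAND starting from a single copy, there is a deterministic online algorithm DET such that*
$$\mathrm{DET}(\sigma)\le1932\cdot\mathbb E\,\mathrm{RAND}(\sigma)\qquad\text{for every request sequence }\sigma.$$

*Proof.* The trace of RAND is a guide: it grows in every outcome, and its distribution is determined by the requests seen so far. Let DET be Shadow with this guide. Lemma 7 holds for every outcome, so by Lemma 6, phase $i$ costs at most $(480+3)\,\mathbb E X_i$. By (5), the total cost is at most $4\cdot483\cdot\mathbb E\,\mathrm{RAND}(\sigma)$. □

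**Comparison to the Optimum.** Suppose that we are given a $c$-competitive online Steiner tree algorithm, possibly randomized. We define the *Steiner guide* for phase $i$ as follows.

Start $D$ runs of the algorithm, each with $o_i$ as its first request. Let $T^j_t$ be the tree of run $j$ after the $t$th request of the phase. A write is given to no run. A read at $v_t$ is given to one run, namely a run $j$ that maximizes $\mathbb E\,d(v_t,T^j_{t-1})$. The guide is $T_t:=T^{j^*}_t$, where the index $j^*$ is uniform on $\{1,\dots,D\}$, independent of the runs, and fixed throughout the phase.

**Lemma 8.** *Let $X_i$ be defined from an optimal offline run. Then the Steiner guide satisfies*
$$\sum_{t:\ \text{read}}\mathbb E\,d(v_t,T_{t-1})\le D\,\mathbb E\,w(T_q)\le c\,X_i.$$

*Proof.* Suppose that the read at $v_t$ is given to run $j$. The expected weight of that run increases by at least $\mathbb E\,d(v_t,T^j_{t-1})$. By the choice of $j$, this is at least $\mathbb E\,d(v_t,T_{t-1})$. Since $\sum_j\mathbb E\,w(T^j_q)=D\,\mathbb E\,w(T_q)$, the first inequality follows.

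Reads are assigned according to expectations, so the sequence given to each run does not depend on any random choice. The guarantee against oblivious adversaries therefore applies to every run. Let $R_j$ be the set of indices of the reads given to run $j$, and let $H_0,\dots,H_q$ be the trace of the optimum. Joining these reads to $H_q$ by shortest paths shows that
$$\mathbb E\,w(T^j_q)\le c\Bigl(w(H_q)+\sum_{t\in R_j}d(v_t,H_{t-1})\Bigr).$$
The sets $R_j$ are disjoint. Summing over $j$ and applying Lemma 7 gives the second inequality. □

**Theorem 2.** *Suppose that $G$ has an online Steiner tree algorithm that is $c$-competitive against oblivious adversaries. Then, for every integer $D\ge1$ and starting from a single copy, Shadow with the Steiner guide is a deterministic, strictly $(2880c+12)$-competitive file allocation algorithm on $G$.*

*Proof.* By Lemmas 6, 7, and 8, phase $i$ costs at most $(240\cdot3c+3)X_i$. By (5), $\sum_iX_i\le4\,\mathrm{OPT}(\sigma)$. □

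If the Steiner tree algorithm is an explicit mixture of $N$ deterministic algorithms, then each $T_t$ has at most $DN$ outcomes. In this case Shadow takes time polynomial in $n$, $D$, and $N$ per request, in addition to simulating those algorithms.

### 4.5 Applications

We say that $G$ *embeds into random trees with distortion $\alpha$* if there is a random weighted tree on $V_G$ whose metric $d'$ satisfies $d'\ge d$ always and $\mathbb E\,d'\le\alpha d$. Allowing additional vertices in the tree changes $\alpha$ by only a constant factor [7]. Every $k$-outerplanar graph has such an embedding with $\alpha=k^{O(1)}$ for $k\ge2$ [6, Theorem 1.1]. Every graph of pathwidth $k$ has one with $\alpha$ depending only on $k$ [10].

**Corollary 1.** *If $G$ embeds into random trees with distortion $\alpha$, then $G$ has a deterministic $O(\alpha)$-competitive file allocation algorithm. In particular, the ratio is polynomial in $k$ on $k$-outerplanar graphs, and bounded on graphs of bounded pathwidth.*

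*Proof.* Sample the tree and maintain its minimal subtree containing the requested vertices. Replace each edge of this subtree by a shortest path in $G$, and keep a growing spanning tree of the union. The weight is at most the sum of $d'(u,v)$ over the edges $uv$ of a minimum Steiner tree in $G$. Hence $c(G)\le\alpha$, and Theorem 2 applies. □

For general metrical task systems, combining $k$ algorithms deterministically can lose a factor of $k$. This already happens for the $k$ stationary algorithms on a uniform metric. In file allocation, the factor does not grow with $k$.

**Corollary 2.** *Let $\Delta:=(D+1)\,\mathrm{st}(V_G)$. For any deterministic online file allocation algorithms $\mathrm{ALG}_1,\dots,\mathrm{ALG}_k$ starting from the same single copy, there is a deterministic online algorithm whose cost on every $\sigma$ is at most*
$$7728\Bigl(\min_j\mathrm{ALG}_j(\sigma)+\Delta\ln k\Bigr).$$

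*Proof.* We combine the algorithms by exponential weights, as Blum and Burch [5] did, and then apply Theorem 1.

Let $L_j$ be the cost of $\mathrm{ALG}_j$ so far. Put $\Phi:=\sum_je^{-L_j/\Delta}$ and $p_j:=e^{-L_j/\Delta}/\Phi$. The randomized algorithm follows $\mathrm{ALG}_j$ with probability $p_j$. It couples consecutive distributions so as to switch as rarely as possible.

Let $\ell_j\le\Delta$ be the cost of the next step of $\mathrm{ALG}_j$, and let $\bar\ell:=\sum_jp_j\ell_j$. In this step, $p_j$ decreases by at most $p_j\ell_j/\Delta$. A switch therefore has probability at most $\bar\ell/\Delta$, and it costs at most $\Delta$. The expected cost of the step is thus at most $2\bar\ell$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the step decreases $\ln\Phi$ by at least $\bar\ell/(2\Delta)$. Initially $\ln\Phi=\ln k$, and at the end $\ln\Phi\ge-\min_j\mathrm{ALG}_j(\sigma)/\Delta$. The total expected cost is therefore at most $4(\min_j\mathrm{ALG}_j(\sigma)+\Delta\ln k)$. □

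## 5 Lower Bound for Arbitrary Algorithms

We now verify that Theorem 2 is optimal up to a constant factor on every graph. The reduction is due to Bartal, Fiat, and Rabani [3]. We include a proof in the form needed here, with oblivious adversaries and an arbitrary additive constant.

**Adversary.** For each vertex $o$, consider the following zero-sum game. The adversary chooses a sequence $\tau$ of at least two distinct vertices that begins with $o$. The other player chooses a deterministic online Steiner tree algorithm ST for such sequences. The payoff is $\mathrm{ST}(\tau)/\mathrm{st}(\tau)$.

The game is finite, and the maximum of its value over $o$ is $c(G)$. Indeed, an algorithm may ignore repeated requests and postpone all purchases until the second distinct vertex arrives. Fix a maximizing $o$ and an optimal mixed strategy of the adversary. Reweighting this strategy by $1/\mathrm{st}(\tau)$ gives a distribution such that
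$$\mathbb E\,\mathrm{ST}(\tau)\ge c(G)\,\mathbb E\,\mathrm{st}(\tau)>0\qquad\text{for every deterministic ST}.\tag{6}$$

Choose an integer $N$ with $N\cdot\min_ew(e)\ge D\,w(G)$. In a *round*, the adversary issues $N$ writes at $o$. It then draws an independent $\tau$ and issues $N$ reads at each vertex of $\tau$ in order.

**Analysis.**

**Lemma 9.** *Any online file allocation algorithm has expected cost at least $D\,c(G)\,\mathbb E\,\mathrm{st}(\tau)$ in each round.*

*Proof.* Fix the random choices of the algorithm and the earlier rounds. We define a deterministic Steiner tree algorithm ST by simulating the round.

Wait for the first write that is served in allocation $\{o\}$. From then on, let $H$ be the connected subgraph formed by $o$ and the edges of all subsequent reallocations. On receiving a vertex of $\tau$, ST simulates its $N$ reads and extends its tree to a spanning tree of $H$.

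The simulation *fails* if no write is served in $\{o\}$, or if a vertex is not in $H$ after its reads. In that case ST extends its tree to a spanning tree of $G$ and stops simulating.

If the simulation fails, then some $N$ requests have each cost at least $\min_ew(e)$, so the round costs at least $D\,w(G)$. Otherwise, the round costs at least $D\,w(H)$. In both cases it costs at least $D\cdot\mathrm{ST}(\tau)$, and (6) applies. □

An offline algorithm can move to $\{o\}$ at a fixed initial cost. In each round, it replicates along a minimum Steiner tree for $\tau$ after the last write, and deletes the extra copies after the last read. It thus pays $D\,\mathrm{st}(\tau)$ per round. Letting the number of rounds tend to infinity, we obtain the following theorem.

**Theorem 3.** *If a file allocation algorithm on $G$ is $\rho$-competitive against oblivious adversaries, then $\rho\ge c(G)$.*

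Together with Theorem 2, this gives our characterization.

**Corollary 3.** *For every graph $G$ and integer $D\ge1$, the optimal deterministic and randomized competitive ratios of file allocation on $G$ both lie between $c(G)$ and $2880\,c(G)+12$.*
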